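# Nearly Optimal Regularization of Order Monotone Multi-valued Variational Inequalities with Few Hölder Coupled Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-valued variational inequalities on a product of $m$ convex sets under a coercivity condition. On a product of balls around the relevant part of the feasible set, the cost mapping is assumed to be bounded, upper semicontinuous, convex- and product-valued, and of type $P_0(M)$. Each component may be discontinuous in its own block, but is Hölder continuous in the other blocks. For fixed $m$, a fixed Hölder exponent and any $\theta>0$, a new regularization method finds a point within distance $\delta$ of an $\varepsilon$-solution in $O(\varepsilon^{-2-\theta})$ evaluations, up to a power of the logarithm of $1/\varepsilon$, $1/\delta$ and the Hölder constant. The bound does not depend on the dimension. The exponent 2 cannot be lowered even for convex minimization.

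**Key words:** Multi-valued variational inequalities, regularization method, extended order monotonicity, oracle complexity.

## 1 Introduction

Let $M=\{1,\dots,m\}$, let $X=X_1\times\dots\times X_m$ be a product of closed convex sets $X_s\subseteq R^{n_s}$, and let $G$ assign a nonempty subset of $R^n$, $n=\sum_s n_s$, to each point of $R^n$. The *multi-valued variational inequality* (MVI) asks for $x^*\in X$ such that

$$\exists g^*\in G(x^*),\quad \langle g^*,x-x^*\rangle\ge 0\quad\forall x\in X. \tag{1}$$

We call $x\in X$ an *$\varepsilon$-solution* if $\operatorname{dist}(0,G(x)+N_X(x))\le\varepsilon$, where $N_X$ is the normal cone. An *evaluation* of $G$ at $x$ returns one element of $G(x)$, which the method cannot choose. Finitely many evaluations need not locate an $\varepsilon$-solution exactly, even if $G$ is a convex subdifferential [1]. We therefore seek a point within a prescribed distance $\delta$ of one.

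The mapping $G$ is a *$P_0(M)$-mapping* if, for all $x\ne x'$, $g\in G(x)$ and $g'\in G(x')$, there is an index $s$ with

$$x_s\ne x_s',\qquad \langle g_s-g_s',x_s-x_s'\rangle\ge0 .$$

Allevi, Gnudi and Konnov [2] proved that the Tikhonov–Browder perturbations of such MVIs are uniquely solvable. They also showed that a weak coercivity condition forces the perturbed solutions to accumulate at solutions of (1). Related qualitative results are given in [3]–[6]. These works do not bound the cost of solving the perturbed problems, which are still non-monotone.

For bounded monotone mappings, the gap function can be reduced to $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, and this order is optimal [7, 8]. Complexity bounds beyond monotonicity usually rest on the Minty condition or its variants [9]–[12]. Order monotonicity does not imply that condition. For instance, $G(x)=(x_2,x_3,x_1)$ is a $P_0$-mapping, but for any $x^*$ one of the points $x=\pm(1,-1,0)$ gives $\langle G(x),x-x^*\rangle<0$. We know of no earlier dimension-free bound for general multi-valued $P_0(M)$ problems with $m\ge2$.

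In this paper we show that a fixed number of blocks costs almost nothing in the exponent. Suppose that $G$ is a product-valued, upper semicontinuous $P_0(M)$-mapping with convex values, bounded by $B$ on a suitable product of balls. Suppose also that each component is Hölder continuous in the other blocks, and that the problem is coercive. Then, for fixed $m$, a fixed Hölder exponent and any $\theta>0$, a point within $\delta$ of an $\varepsilon$-solution is found in

$$O\big((B/\varepsilon)^{2+\theta}\big)\times\text{(a polylogarithmic factor)}$$

evaluations (Theorem 3). The size of the region, the Hölder constant and $\delta$ enter only the second factor. Each evaluation is accompanied by a projection onto $X$; other computations are not counted. No proximal mapping of $G$ or of its parts is needed.

The difficulty is that, with Tikhonov parameter $\mu$, every block may amplify the errors of another one by $1/\mu$. At the same time, a nonsmooth block of a fixed problem can in general be solved only to polynomial accuracy in a dimension-free number of steps. We therefore do not fix the perturbed problem in advance. Each step adds a small, nearly sharp penalty on the distance to a subspace containing all previous trial points. Its gradient vanishes at those points, so the solution of the *final* perturbed problem is a valid reference point for *every* step. Most trial points turn out to be exponentially close to it. A recursion over several levels keeps the subspaces small.

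Growing subspaces are familiar from simplicial decomposition [13], and accumulated regularizers from [14]. We also use nested search over blocks as in [15], accuracy certificates [16], and a Brøndsted–Rockafellar type argument as in [17]. The forms we need are proved below.

## 2 Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm and $|x|=\max_s\|x_s\|$. A *K-mapping* is an upper semicontinuous mapping with nonempty, convex and compact values. Our assumptions involve known numbers $B,R>0$, $\Gamma\ge0$ and $\alpha\in(0,1]$, and the set $Z=\{x : |x|\le 10R\}$.

(A1) *Each $X_s$ is closed and convex and contains the origin.*

(A2) *On $Z$, $G$ is a K- and $P_0(M)$-mapping of the form $G(x)=G_1(x)\times\dots\times G_m(x)$, and $\|g_s\|\le B$ for all $g_s\in G_s(x)$.*

(A3) *If $x,x'\in Z$ and $x_s=x_s'$, then every element of $G_s(x)$ is within $\Gamma|x-x'|^\alpha$ of $G_s(x')$.*

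(A4) *For each $x\in X\cap Z$ with $\|x\|>R$ there is $y\in X$ with $\|y\|\le R$ and $\langle g,x-y\rangle\ge0$ for all $g\in G(x)$.*

Condition (A4) is the coercivity condition in the form used in the proofs of [2]. It is void if $X$ lies in the ball of radius $R$. Condition (A3) does not restrict the dependence of $G_s$ on $x_s$. It holds, for example, for the sum of a Hölder continuous mapping and a separable multi-valued monotone one. It excludes jumps of $G_s$ whose position moves with the other blocks. Note that (A2) and (A3) concern all of $Z$, including infeasible points.

Until Section 4 we work with a normalized unconstrained problem. Fix $\Lambda\ge1$ and $\mu\in(0,1]$. For $\beta\le2$, let $\mathcal K(\beta)$ consist of the mappings $F$, defined on the set $\{|x|\le2\}$ of a product of at most $m$ Euclidean spaces, such that:

- (A2) and (A3) hold on this set, with $\beta$ and $\Lambda$ in place of $B$ and $\Gamma$;
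- $\langle g_s,x_s\rangle\ge0$ whenever $g_s\in F_s(x)$ and $\|x_s\|\ge1$.

Each $F_s$ is then monotone in $x_s$. The class is preserved if we fix some blocks and discard their components. It is also preserved if we restrict $F$ to a *product subspace* $V=V_1\times\dots\times V_m$ and project its values onto $V$. We put

$$H=F+\mu I,\qquad \delta_0=\min\{1/100,\ \mu,\ 1/\Lambda\},\qquad q=(16/\alpha)^m .$$

Throughout Sections 2 and 3, $F\in\mathcal K(2)$ and $0<\delta\le\delta_0$. Unless stated otherwise, $C$ denotes constants depending only on $m$ and $\alpha$. For $x\neq x'$, $h\in H(x)$ and $h'\in H(x')$, there is $s$ with

$$\langle h_s-h_s',x_s-x_s'\rangle\ge\mu\|x_s-x_s'\|^2>0. \tag{2}$$

A pair $(x,h)$ is called *$\delta$-exact* if there are $\tilde x$ and $\tilde h\in H(\tilde x)$ with $|x-\tilde x|\le\delta$ and $|h-\tilde h|\le\delta$.

**Lemma 1.** *The inclusion $0\in H(x)$ has exactly one solution, and it satisfies $|x|<1$.*

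*Proof.* By Kakutani's theorem (see [2, Proposition 1]), the MVI for $H$ on $\{|x|\le2\}$ has a solution $x$, with some $h\in H(x)$. Replacing $x_s$ by $0$ in the test point gives $\langle h_s,x_s\rangle\le0$, which is impossible if $\|x_s\|\ge1$. Thus $x$ is an interior point and $h=0$. The same argument bounds any zero of $H$, and (2) gives uniqueness. □

The index in (2) may belong to a block where the two points are extremely close. The next lemma limits this effect.

**Lemma 2.** *If $h\in H(x)$, $h'\in H(x')$ and $|x-x'|\ge\delta$, then there is $s$ such that*

$$\|x_s-x_s'\|\ge\delta^q,\qquad \langle h_s-h_s',x_s-x_s'\rangle\ge\delta^q .$$

*Proof.* Put $d_0=\delta$ and $d_{i+1}=d_i^{4/\alpha}$, so that $\Lambda d_{i+1}^\alpha\le\mu d_i/2$. One of the numbers $\|x_s-x_s'\|$ is at least $d_0$. Hence one of the $m$ intervals $[d_{i+1},d_i)$, $0\le i<m$, contains none of these numbers. Fix it, and let $S=\{s:\|x_s-x_s'\|\ge d_i\}$.

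Let $x''$ agree with $x'$ on $S$ and with $x$ elsewhere. Then $x''\ne x$ and $|x''-x'|<d_{i+1}$. By (A3) and the product form, there is $h''\in H(x'')$ with $\|h_s''-h_s'\|\le\mu d_i/2$ for $s\in S$. Applying (2) to $x$ and $x''$ gives $s\in S$ with

$$\langle h_s-h_s',x_s-x_s'\rangle\ge\mu\|x_s-x_s'\|^2-\tfrac12\mu d_i\|x_s-x_s'\|\ge\tfrac12\mu d_i^2 .$$

Finally, $d_i\ge\delta^{q_0}$ with $q_0=(4/\alpha)^m$, while $\mu/2\ge\delta^2$ and $q\ge2q_0+2$. □

Averaging does not preserve order monotonicity in general. It is harmless, however, for values taken at very close points.

**Lemma 3.** *Let $|x|\le3/2$ and $r=\delta^q$. For each $s$, let $b_s$ be a convex combination of vectors, each lying within $r$ of $H_s(y)$ for some $y$ with $|y-x|\le r$. Then $(x,b)$ is $\delta$-exact.*

*Proof.* Fix $s$, and let $A$ be the monotone mapping obtained from $F_s$ by fixing the other blocks at their values in $x$. By (A3), $b_s-\mu x_s$ is within $2r+\Lambda r^\alpha$ of a convex combination $\bar a=\sum_i\gamma_ia^i$, where $a^i\in A(y^i)$ and $\|y^i-x_s\|\le r$.

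Let $\tau=\sqrt r$. Kakutani's theorem on the ball of radius $4\tau$ about $x_s$ gives $z_s$ and $a\in A(z_s)$ with $z_s=x_s+\tau(\bar a-a)$. By monotonicity,

$$0\le\sum_i\gamma_i\langle a-a^i,z_s-y^i\rangle\le-\tau\|a-\bar a\|^2+4r .$$

Thus $\|a-\bar a\|\le2r^{1/4}$ and $\|z_s-x_s\|\le2r^{3/4}$.

Form $z=(z_s)$ from all the blocks. By (A3), $F_s(z)$ contains a vector $g_s$ within $2\Lambda r^{3\alpha/4}$ of $a$. Adding up the errors gives

$$\|b_s-g_s-\mu z_s\|\le9\Lambda r^{\alpha/4}\le9\delta^3\le\delta .$$

Also $|z-x|\le\delta$, and $g\in F(z)$ by the product form. □

We shall need the following certificate property of the ellipsoid method; see [16].

**Lemma 4.** *Let $Y$ be a ball of radius $r$ in dimension $d\ge1$, and let $0<\xi\le r$. Suppose that each query $y\in Y$ is answered by a vector $p$ with $\|p\|\le4$. Then $O(d^2\ln(8r/\xi))$ queries yield pairs $(y^i,p^i)$ and convex weights $\gamma_i$ such that*

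$$\sum_i\gamma_i\langle p^i,y^i-z\rangle\le\xi\quad\forall z\in Y .$$

*Proof.* Run the ellipsoid method from $Y$, using bisection if $d=1$. At a center outside $Y$, keep a half-space containing $Y$. At a center $y^i\in Y$, stop if $p^i=0$, and otherwise keep $\{z:\langle p^i,y^i-z\rangle\ge0\}$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$.

If some $z\in Y$ has $\langle p^i,y^i-z\rangle>\xi$ for all $i$, then the set $z+\frac{\xi}{8r}(Y-z)$ is never cut. This is impossible after more than $2d(d+1)\ln(8r/\xi)$ steps. Hence $\max_{z\in Y}\min_i\langle p^i,y^i-z\rangle\le\xi$, and the minimax theorem provides the weights. □

## 3 Convergence Properties

We begin with problems of small dimension.

**Lemma 5.** *If all blocks have dimension at most $d$, then a point $x$ with $|x-x^*|\le\delta$, where $x^*$ is the zero of $H$, can be found in $C(d^2\ln(1/\delta))^m$ evaluations.*

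*Proof.* Discard blocks of dimension zero and use induction on the number $k$ of blocks. Write $x=(u,y)$, where $y$ is the last block, and let $Y$ be the unit ball of that block. For $y\in Y$, let $u(y)$ be the zero of the first $k-1$ components of $H(\cdot,y)$, which exists by Lemma 1. Put $r=\delta^{(4q+3)/\alpha}$.

Given $y\in Y$, compute $\hat u$ with $|\hat u-u(y)|\le r$ by induction, and evaluate $p\in H_k(\hat u,y)$. By (A3), $p$ is within $\Lambda r^\alpha$ of some $p'$ such that $(0,p')\in H(u(y),y)$. When (2) is applied to $(u(y),y)$ and $x^*=(u^*,y^*)$, its index can only be $k$. Therefore

$$\langle p,y-y^*\rangle\ge\mu\|y-y^*\|^2-2\Lambda r^\alpha .$$

Apply Lemma 4 with $\xi=r$ and set $\hat y=\sum_i\gamma_iy^i$. Then

$$\|\hat y-y^*\|^2\le(r+2\Lambda r^\alpha)/\mu<\delta^{4q}.$$

If $|(u(\hat y),\hat y)-x^*|\ge\delta^2$, the index given by Lemma 2 would again be $k$, and we would have $\|\hat y-y^*\|\ge\delta^{2q}$. So this distance is less than $\delta^2$, and it remains to compute $u(\hat y)$ to within $r$.

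The cost satisfies $f_k(\delta)\le Cd^2\ln(1/\delta)\,(f_{k-1}(r)+1)$ with $f_0=0$, which gives the bound. □

The levels of the method exchange objects of the following kind.

**Definition 1.** Let $V$ be a product subspace. A *$(V,\lambda,\delta)$-pair for $F$* is a $\delta$-exact pair $(x,h)$ such that, for every $s$,

$$h_s\perp V_s,\qquad\|h_s\|\le\lambda,\qquad\langle h_s,x_s\rangle\le\delta .$$

**Proposition 1.** *If $d\ge1$ and $\dim V_s\le d$ for all $s$, then a $(V,2,\delta)$-pair can be found in $C(d^2\ln(1/\delta))^m$ evaluations.*

*Proof.* Let $P$ be the orthogonal projection onto $V$, and put $r=\delta^{2q}$ and $r_1=r^{4/\alpha}$. Apply Lemma 5 to $PF$ on $V$. It gives $x\in V$ with $|x-x^*|\le r_1$, where $x^*\in V$, $|x^*|<1$, and $Ph^*=0$ for some $h^*\in H(x^*)$.

Fix $s$ with $V_s\ne\{0\}$, and let $Y$ be the ball of radius $r$ about $x_s$ in $V_s$. For $y\in Y$, evaluate an element $v$ of $H_s$ at the point $x$ with $x_s$ replaced by $y$. Answer the query with $p=P_sv$. Monotonicity in block $s$, condition (A3) and $h_s^*\perp V_s$ give $\langle p,y-x_s^*\rangle\ge-\Lambda r_1^\alpha$. Hence

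$$\langle p,y-x_s\rangle\ge-\Lambda r_1^\alpha-4r_1\ge-r^2 .$$

Apply Lemma 4 with $\xi=r^2$ and put $b_s=\sum_i\gamma_iv^i$. Maximizing the certificate over $z\in Y$ gives $\|P_sb_s\|\le2r$. If $V_s=\{0\}$, let $b_s$ be any evaluated element of $H_s(x)$.

By Lemma 3, $(x,b)$ is $\delta^2$-exact. So $(x,h)$ with $h=b-Pb$ is $\delta$-exact. We have $h\perp V$ and $\langle h_s,x_s\rangle=0$. The Tikhonov terms in $b$ belong to $V$, so $\|h_s\|\le2$. □

We now describe one level of the regularization method. It turns pairs with residual $\lambda'$ into a pair with a smaller residual $\lambda$.

**Method.** The input is $F\in\mathcal K(\beta)$, a product subspace $V$, and numbers $\delta$ and $0<\lambda\le\lambda'\le2$ with $\beta+\lambda/2\le2$. Put

$$r=\delta^{2q},\quad\sigma=r^q/2,\quad\rho=\sigma/2,\quad\delta'=r^{q+2},\quad J=\lceil\log_2(4/\sigma)\rceil,$$

$$w=\lceil(36mJ\lambda'/\lambda)^2\rceil,\qquad N=9mwJ,\qquad\eta=2\lambda'w^{-3/2}.$$

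Set $V^0=V$ and $F^0=F$. For $k=0,\dots,N-1$, perform the following steps.

1. Find a $(V^k,\lambda',\delta')$-pair $(x^k,h^k)$ for $F^k$.
2. Set $V_s^{k+1}=V_s^k+\operatorname{span}\{x_s^k,h_s^k\}$ for every $s$.
3. Set $F^{k+1}=F^k+\eta\nabla\varphi^{k+1}$, where

$$\varphi^i(x)=\sum_s\varphi_s^i(x_s),\qquad\varphi_s^i(x_s)=\sqrt{\operatorname{dist}^2(x_s,V_s^i)+\rho^2}.$$

Then choose $x$ among the points $x^k$ so that $W=\{k:|x^k-x|\le4r\}$ has more than $N/2$ elements. Return $(x,h)$, where $h$ is the mean over $k\in W$ of the vectors

$$b^k=h^k-\eta\sum_{i=1}^k\nabla\varphi^i(x^k).$$

The gradient of $\varphi_s^i$ is monotone, $1/\rho$-Lipschitz, orthogonal to $V_s^i$ and of norm at most 1. It also satisfies $\langle\nabla\varphi_s^i(x_s),x_s\rangle\ge0$. Since

$$N\eta=18mJ\lambda'/\sqrt w\le\lambda/2\le1,$$

all the mappings $F^k$ belong to $\mathcal K(\beta+\lambda/2)$. An evaluation of $F^k$ requires one evaluation of $F$.

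The next theorem is the core of the paper.

**Theorem 1.** *The point $x$ in the method exists, and $(x,h)$ is a $(V,\lambda,\delta)$-pair for $F$. Moreover, $N\le C(\lambda'/\lambda)^2\ln^3(1/\delta)$.*

*Proof.* The bound on $N$ follows from its definition. Write $H^k=F^k+\mu I$, and let $z$ be the zero of the final mapping $H^N$, so that $|z|<1$. Call an index $k$ *bad* if $|x^k-z|\ge2r$. For each $k$, fix $\tilde x^k$ and $\tilde h^k\in H^k(\tilde x^k)$ within $\delta'$ of $x^k$ and $h^k$, respectively.

*Step 1: an inequality at bad indices.* Let $k$ be bad, so that $|\tilde x^k-z|\ge r$. The vector

$$e=-\eta\sum_{i=k+1}^N\nabla\varphi^i(z)$$

belongs to $H^k(z)$, and $|e|\le1$. Lemma 2, applied to $F^k$ with $r$ in place of $\delta$, gives an index $s$ with $\langle\tilde h_s^k-e_s,\tilde x_s^k-z_s\rangle\ge2\sigma$. Since $|\tilde x^k-z|\le3$ and $|h^k-e|\le3$, it follows that

$$\langle h_s^k-e_s,x_s^k-z_s\rangle\ge2\sigma-6\delta'. \tag{3}$$

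Put $T_i=\operatorname{dist}(z_s,V_s^i)$. This sequence is nonincreasing, and $T_0<1$. For $i>k$ we have $x_s^k\in V_s^i$, so convexity gives

$$\langle\nabla\varphi_s^i(z_s),x_s^k-z_s\rangle\le\varphi_s^i(x_s^k)-\varphi_s^i(z_s)\le\rho-T_i .$$

Insert this into (3), and use $\langle h_s^k,x_s^k\rangle\le\delta'$, $N\eta\le1$ and $7\delta'+\rho\le\sigma$. We obtain

$$-\langle h_s^k,z_s\rangle\ge\sigma+\eta\sum_{i=k+1}^NT_i .$$

The vector $h_s^k$ lies in $V_s^{k+1}$, is orthogonal to $V_s^k$, and has norm at most $\lambda'$. Consequently,

$$\lambda'\sqrt{T_k^2-T_{k+1}^2}\ \ge\ \sigma+\eta\sum_{i=k+1}^NT_i . \tag{4}$$

*Step 2: counting the bad indices.* Fix a block $s$ and consider the indices $k\le N-w$ at which (4) holds for this block. Each of them has $T_k\ge\sigma/2$. We distinguish two cases.

Case 1: $T_{k+w}\le T_k/2$. If one residue class modulo $w$ contains $p$ such indices, then $\sigma/2\le2^{-(p-1)}$, and so $p\le J$. There are thus at most $wJ$ such indices.

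Case 2: $T_{k+w}>T_k/2$. The right side of (4) is then at least $\eta wT_k/2=\lambda'T_k/\sqrt w$. Hence

$$T_{k+1}^2\le(1-1/w)\,T_k^2 .$$

If there are $p$ such indices, then $(\sigma/2)^2\le e^{-(p-1)/w}$, and so $p\le2wJ$.

Summing over the blocks and adding the indices $k>N-w$, we find at most $3mwJ+w<N/2$ bad indices. The remaining points $x^k$ are within $4r$ of each other, so $x$ exists. For any admissible choice of $x$, the set $W$ contains an index that is not bad. Thus $|x-z|\le6r$ and $|x|\le3/2$.

*Step 3: the output.* All the vectors $h^k$ and $\nabla\varphi^i(x^k)$ are orthogonal to $V$, so $h\perp V$. For each $s$, the vectors $h_s^k$ are mutually orthogonal. Since $W$ has at least $w$ elements,

$$\|h_s\|\le\lambda'/\sqrt w+N\eta\le\lambda .$$

Next, $\langle b_s^k,x_s^k\rangle\le\delta'$ and $\|b_s^k\|\le3$. Hence $\langle h_s,x_s\rangle\le\delta'+12r\le\delta$.

Finally, $\tilde h^k-\eta\sum_{i\le k}\nabla\varphi^i(\tilde x^k)$ belongs to $H(\tilde x^k)$. In each block it differs from $b^k$ by at most $\delta'+\delta'/\rho\le r$. For $k\in W$ we also have $|\tilde x^k-x|\le5r\le\delta^q$. Lemma 3 shows that $(x,h)$ is $\delta$-exact. □

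With a single level, the subspaces would be too large for Proposition 1. We therefore let the method call itself.

**Theorem 2.** *Let $F\in\mathcal K(1)$, $0<\lambda\le1$, and let $\ell\ge1$ be an integer. A $\delta$-exact pair $(x,h)$ with $|h|\le\lambda$ can be found in at most*

$$C\lambda^{-2-4m/\ell}\,\ln^{3\ell+7m}(1/\delta)$$

*evaluations, where $C$ depends only on $m$, $\alpha$ and $\ell$.*

*Proof.* Here the constants may depend on $\ell$, so we may assume $\lambda\le2^{-\ell}$. Put

$$a=(2/\lambda)^{1/\ell}\ge2,\qquad\lambda_j=\lambda a^j,\qquad\delta_{(j)}=\delta^{(2q(q+2))^j}.$$

Level $j$ must return a $(V,\lambda_j,\delta_{(j)})$-pair for the mapping and the subspace passed to it. For $j<\ell$ it runs the method with $\lambda'=\lambda_{j+1}$, and calls level $j+1$ in step 1. Level $\ell$ uses Proposition 1, which applies because $\lambda_\ell=2$. We start at level 0 with $F$ and $V=\{0\}$.

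Since $\sum_{j<\ell}\lambda_j/2\le1$, the bound $\beta$ never exceeds 2. By Theorem 1 and downward induction, every level is correct.

Let $t=\ln(1/\delta)$. A run at level $j<\ell$ makes at most $Ca^2t^3$ calls, and each step adds at most two dimensions to a block. The additions made inside a call are discarded when it returns. Thus level $\ell$ is called at most $Ca^{2\ell}t^{3\ell}$ times, with blocks of dimension $d\le Ca^2t^3$. Each of these calls costs at most $C(d^2t)^m\le Ca^{4m}t^{7m}$ evaluations. Multiplying the two bounds completes the proof. □

## 4 Application to Partitionable Variational Inequalities

We return to MVI (1) and state the main result.

**Theorem 3.** *Suppose that (A1)–(A4) hold. Let $0<\varepsilon\le B$, $\delta>0$, let $\ell\ge1$ be an integer, and put*

$$L=\ln\Big(2+\frac B\varepsilon+\frac R\delta+\frac{\Gamma R^\alpha}B\Big).$$

*A deterministic method finds a point of $X$ within Euclidean distance $\delta$ of an $\varepsilon$-solution of MVI (1), using at most*

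$$C\,(B/\varepsilon)^{2+4m/\ell}\,L^{3\ell+7m}$$

*evaluations of $G$ and projections onto $X$. The constant $C$ depends only on $m$, $\alpha$ and $\ell$.*

The choice $\ell=\lceil4m/\theta\rceil$ gives the bound announced in the Introduction.

*Proof.* Let $d_s$ be the distance function of $X_s$, and let $\psi_s(x_s)=\max\{0,\|x_s\|-4R\}$. In the variable $u=x/(5R)$, define

$$F_s(u)=\frac1{5B}\big(G_s(x)+2B\,\partial d_s(x_s)+2B\,\partial\psi_s(x_s)\big).$$

The added terms are separable and monotone. Since $0\in X_s$, each $n_s\in\partial d_s(x_s)$ satisfies $\langle n_s,x_s\rangle\ge0$. If $\|u_s\|\ge1$, then $\partial\psi_s(x_s)=\{x_s/\|x_s\|\}$. It follows that $F\in\mathcal K(1)$ with $\Lambda=\max\{1,\Gamma(5R)^\alpha/(5B)\}$. An evaluation of $F$ requires one evaluation of $G$ and one projection onto $X$.

Apply Theorem 2 with

$$\mu=\frac\varepsilon{4B},\qquad\lambda=\frac{\varepsilon}{40B\sqrt m},\qquad\bar\delta=\min\Big\{\delta_0,\ \lambda,\ \frac{\delta}{5R\sqrt m}\Big\}$$

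as the Tikhonov parameter, the residual and the accuracy. Since $\ln(1/\bar\delta)\le CL$, the cost is as stated. In the original variables, the computed point is within $\delta$ of a point $x\in Z$ such that

$$g+2Bn+2B\nu+\frac\varepsilon{4R}x=e,\qquad\|e\|\le\varepsilon/4, \tag{5}$$

where $g\in G(x)$, $n_s\in\partial d_s(x_s)$ and $\nu_s\in\partial\psi_s(x_s)$. We show that $x$ is an $\varepsilon$-solution.

If $x_s\notin X_s$, then $\|n_s\|=1$. Multiply block $s$ of (5) by $n_s$. As $\nu_s$ is a nonnegative multiple of $x_s$, this gives $B\le\varepsilon/4$, which is false. Hence $x\in X$ and $n\in N_X(x)$.

Suppose that $t=\|x\|/R>3$, and take $y$ from (A4). The products of $g$, $n$ and $\nu$ with $x-y$ are all nonnegative. Multiplying (5) by $x-y$ then gives $t(t-1)\le t+1$, which is also false. Hence $\|x\|\le3R$, so $\nu=0$ and $\|g+2Bn\|\le\varepsilon$.

A final projection of the computed point onto $X$ does not increase its distance from $x$. □

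Neither the exponent 2 nor a dependence on $\Gamma$ can be avoided.

**Proposition 2.** *Consider deterministic methods that solve the task of Theorem 3 for all problems satisfying (A1)–(A4).*

*(i) If $\varepsilon/B$ is small enough, $\delta\le\varepsilon R/B$, and $n_1$ is large enough, then $\Omega((B/\varepsilon)^2)$ evaluations are necessary, even when $\Gamma=0$.*

*(ii) If $m=n=2$, $B=\alpha=1$, $R=2$, $\varepsilon=\delta=1/8$ and $\Gamma\ge4$, then more than $\log_2(\Gamma/2)$ evaluations are necessary.*

*Proof.* (i) Let $X_1$ be the ball of radius $R$ about the origin, let $X_s=\{0\}$ for $s>1$, and let $G=(\partial f,0,\dots,0)$, where $f(x_1)$ is convex and $B$-Lipschitz. The output minimizes $f$ on $X_1$ to within $2\varepsilon R+B\delta\le3\varepsilon R$. By [7], reaching accuracy $\gamma BR$ on this class takes $\Omega(\gamma^{-2})$ first-order queries when $\gamma$ is small and the dimension is large enough.

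(ii) Let $X=[-1,1]^2$, let $\pi$ be the projection onto $[-1,1]$, and put $\chi(t)=\max\{0,\min\{1,2-2|t|\}\}$. For $|a|\le1/2$ and $b=\pm1/2$, set

$$G_1(x)=\pi\big(\Gamma(x_1-a)\big),\qquad G_2(x)=\pi\big(x_2-b\,\chi(\Gamma(x_1-a))\big).$$

This mapping is triangular and nondecreasing in each own variable, so (A1)–(A4) hold. Every $\varepsilon$-solution has $|x_2-b|\le1/8$, and therefore the output determines $b$.

An evaluation with $|x_1-a|\ge1/\Gamma$ reveals only on which side of $x_1$ the number $a$ lies. An adversary can answer $T$ queries so that an open subinterval of $[-1/2,1/2]$ of length $2^{-T}$ remains unexplored. If $2^{-T}\ge2/\Gamma$, placing $a$ at its midpoint leaves both values of $b$ possible. □

## 5 Application to Oligopolistic Problems

We consider a multi-market version of the model in [2]. There are $m$ products, each traded in $d$ markets. The sellers of product $k$ form a set $I_k$. Seller $i\in I_k$ chooses a supply vector $x_i\in R^d$ at cost $f_i(x_i)$, where $f_i:R^d\to R$ is convex and possibly nonsmooth. The block $x_{(k)}=(x_i)_{i\in I_k}$ ranges over a compact convex set $X_k$ containing the origin.

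With total supplies $\tau_k=\sum_{i\in I_k}x_i$, the price vector of product $k$ is

$$p_k(\tau)=a_k\big((\tau_j)_{j\ne k}\big)-Q_k\tau_k .$$

Here $Q_k$ is positive semidefinite, and $a_k$ is Hölder continuous with exponent $\alpha$ on bounded sets. The loss $f_i(x_i)-\langle x_i,p_k(\tau)\rangle$ of seller $i$ is convex in $x_i$. Its subdifferentials form the mapping

$$G_k(x)=\prod_{i\in I_k}\big(\partial f_i(x_i)-p_k(\tau)+Q_k^{\top}x_i\big). \tag{6}$$

We assume that $-p$ is a $P_0(M)$-mapping on $R^{md}$. This holds in particular if $a_k$ depends only on $\tau_1,\dots,\tau_{k-1}$, as in [2], but it also permits feedback between products. Unlike [2], we take the first price to be affine in its own supply as well.

**Proposition 3.** *The mapping (6) satisfies (A1)–(A4) for any $R>0$ with $R\ge\max_{x\in X}\|x\|$ and suitable $B$ and $\Gamma$.*

*Proof.* Only the $P_0(M)$ property needs an argument. Let $x\ne x'$, $g\in G(x)$ and $g'\in G(x')$. Convexity of the costs and semidefiniteness of $Q_k$ give

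$$\langle g_k-g_k',x_{(k)}-x_{(k)}'\rangle\ge-\langle p_k(\tau)-p_k(\tau'),\tau_k-\tau_k'\rangle\quad\forall k .$$

If $\tau=\tau'$, any block with $x_{(k)}\ne x_{(k)}'$ is suitable. Otherwise, the assumption on $-p$ gives $k$ for which $\tau_k\ne\tau_k'$ and the right side is nonnegative. For this $k$ we have $x_{(k)}\ne x_{(k)}'$. □

At an $\varepsilon$-solution, no seller can gain more than $2R\varepsilon$ by a feasible unilateral deviation. For fixed $m$, $\alpha$ and $\theta>0$, Theorem 3 therefore finds a point within $\delta$ of such an approximate equilibrium. Up to a polylogarithmic factor, it uses $O((B/\varepsilon)^{2+\theta})$ evaluations of prices and marginal costs and projections onto $X$. The numbers of sellers and markets affect this bound only through $B$, $R$ and $\Gamma$.
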